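# MINIMAX BOUNDS FOR NONPARAMETRIC REGRESSION WITH MANY WEAKLY DEPENDENT DISCRETE REGRESSORS

Claude

*Autonomous unpublished manuscript*

We study regression on discrete regressors when cells far outnumber observations. The importance of a relevant regressor is the rise in mean squared prediction error caused by omitting it alone. Suppose that the outcome is bounded and that the relevant regressors have conditional probabilities bounded away from zero and summable conditional maximal correlations. We show that an explicit function of the importances gives the minimax risk, up to constant factors in the risk and in $\log n$ and a remainder of order $n^{-1/4}$. Ridge regression with the Aitchison–Aitken kernel, tuned on a hold-out sample, attains the upper bound. It does so with as many as $\exp(n^{1/4})$ regressors, of which the irrelevant ones may be arbitrarily dependent. In contrast, for uniform binary regressors and any nonrandom smoothing parameters, the usual local constant estimator can need exponentially many observations where polynomially many suffice.

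## 1. INTRODUCTION

Surveys, medical records, and administrative files often contain categorical variables only. A few dozen of them define more cells than any sample can fill, so a regression estimator must predict mostly in cells that it has never seen. Kernel smoothing of such variables, introduced by Aitchison and Aitken (1976) and studied by Hall (1981) and Grund and Hall (1993), among others, was meant for this situation.

Ouyang, Li, and Racine (2009) analyze the cross-validated local constant estimator when all regressors are discrete; Racine and Li (2004) and Hall, Li, and Racine (2007) treat mixed data. Ouyang et al. distinguish relevant from irrelevant regressors, and their simulations suggest that smoothing also responds to degrees of importance. Their theory, however, fixes the number of cells, so that every cell eventually fills, and it requires the irrelevant regressors to be independent of everything else. It leaves open how accurately one can estimate when cells stay empty, and whether kernel smoothing achieves that accuracy.

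This paper addresses both questions. Let $b_s$ bound the importance of the $s$th of $m$ relevant regressors, and define

$$
R(b,\ell)=\min\left\{\sum_{s=1}^m b_s\min\Big(1,\frac{\log(1/\theta_s)}{\ell}\Big):\ \theta\in[0,1]^m,\ \sum_{s=1}^m\theta_s\le \ell\right\}. \tag{1}
$$

Under the conditions in the abstract, the minimax risk lies between a constant multiple of $\min\{1,R(b,C\log n)\}$ and a constant multiple of $R(b,c\log n)+n^{-1/4}$. The constants do not depend on $b$ or on the number of regressors.

Formula (1) has a direct reading. A sample of size $n$ allows one to condition on about $\log n$ regressors. A regressor that receives the share $\theta_s$ of this budget costs only the fraction $\log(1/\theta_s)/\ell$ of its importance. Selecting a subset of regressors corresponds to $\theta_s\in\{0,1\}$. We show, for uniform binary designs and nonrandom smoothing parameters, that the local constant estimator is held to this cruder version of (1). The same kernel used in a ridge regression attains (1) itself.

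Two recent papers are closest to ours. Biau (2026) studies regression on the binary cube through the Fourier–Walsh basis. He obtains a minimax rate inversely proportional to the highest interaction order that the sample can resolve, and Corollary 3.1(a) has the same form. Chandrasekaran, Gaitonde, Moitra, and Vasilyan (2026) obtain low-degree polynomial approximations and learning algorithms for dependent binary variables that satisfy a Poincaré inequality under every conditioning. Their dependence on the degree is optimal for graphical models of bounded degree and for Ising models with bounded or mean-field interactions. They work with random erasure of variables, as we do. Related arguments appear in Kaufman and Oppenheim (2020) and Gotlib and Kaufman (2023).

These results grade an interaction by the number of variables in it. To reach (1) we need an approximation inequality that gives each regressor its own weight, with a constant that does not depend on the weights. Theorem 2.1 supplies it, for any finite numbers of categories and without a graphical model. With equal weights it overlaps with the results of Chandrasekaran et al., who also cover some models that we exclude. We also need a lower bound valid for every importance profile and for each given dependent design, which is Theorem 3.2. To our knowledge both theorems are new, and the characterization (1) is new even for independent regressors.

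## 2. REGRESSION WITH MANY DISCRETE REGRESSORS: THE APPROXIMATION PROBLEM

The model is

$$
Y_i=g(X_i)+u_i,\qquad \mathrm E(u_i|X_i)=0, \tag{2}
$$

where $X_i$ has $r$ components, the $s$th taking values in $\{0,\dots,c_s-1\}$ with $2\le c_s<\infty$. We write $X=(X_1,\dots,X_r)$ for a generic draw, $X_S$ for its components in a set $S$, and $\|f\|^2=\mathrm Ef(X)^2$.

The function $g$ depends only on $m\le r$ components, which we call relevant and label $\bar X=(X_1,\dots,X_m)$. The statistician need not know which they are. The *importance* of regressor $s\le m$ is

$$
I_s(g)=\mathrm E\,\mathrm{var}\big(g(X)\,|\,\bar X_{-s}\big). \tag{3}
$$

This is the unnormalized total Sobol' index. The sum $\sum_sI_s(g)$ can stay bounded however many regressors matter. It is at most $d$ for a regression tree of depth $d$ with values in $[-1,1]$. It is at most $\sum_s\beta_s^2/4$ for $g(x)=G(\beta'\bar x)$ with binary regressors and a 1-Lipschitz link $G$.

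The maximal correlation of two variables is the largest correlation between a function of one and a function of the other; it is zero if either is constant. For distinct $s,u\le m$, let $\rho_{su}$ be the largest maximal correlation of $X_s$ and $X_u$ given $X_T=x_T$, over all $T\subset\{1,\dots,m\}\setminus\{s,u\}$ and all $x_T$ of positive probability.

**Assumption 1.** The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed, and $|Y_i|\le1$.

**Assumption 2.** Every $\rho_{su}$ is less than one, and for all $s\le m$,

$$
\sum_{u\ne s}w_{su}\le\eta,\qquad\text{where } w_{su}=\rho_{su}\frac{1+\rho_{su}}{1-\rho_{su}}.
$$

**Assumption 3.** For some $\delta>0$, $\Pr(X_s=v\,|\,\bar X_{-s})\ge\delta$ for all $s\le m$ and all categories $v$.

Neither Assumption 2 nor Assumption 3 restricts the irrelevant regressors. Assumption 3 implies $\delta\le1/2$ and $c_s\le1/\delta$, and it allows every cell to have exponentially small probability.

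Summability conditions like Assumption 2 were used by Peyre (2010). The constant $\eta$ need not be small. Under Assumption 3, Lemma A.3 bounds it independently of $m$ for independent groups of bounded size, for all Markov chains, and under a symmetric form of Dobrushin's condition.

Give regressor $s$ a weight $a_s\ge0$ and put $a(S)=\sum_{s\in S}a_s$ for $S\subset\{1,\dots,m\}$. Let $0=K_0<K_1<\dots<K_J$ be the distinct values of $a(S)$. Let $V_j$ be the span of all functions of $X_S$ with $a(S)\le K_j$, and let $V_{-1}=\{0\}$. Then $g=\sum_jg^{(j)}$, where $g^{(j)}$ is the projection of $g$ on the orthogonal complement of $V_{j-1}$ in $V_j$. With unit weights, $g^{(j)}$ is what interactions of order $j$ add to those of lower order.

**THEOREM 2.1.** *Under Assumption 2, for all weights $a_s\ge0$ and every function $g$ of $\bar X$,*

$$
\sum_{j=0}^JK_j\|g^{(j)}\|^2\le e^{\eta}\sum_{s=1}^ma_sI_s(g). \tag{4}
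$$

*In particular, for every $K>0$, the projection $f$ of $g$ on the span of the functions of $X_S$ with $a(S)<K$ satisfies $\|g-f\|^2\le e^\eta K^{-1}\sum_sa_sI_s(g)$.*

Appendix A contains the proof.

For independent regressors one may take $\eta=0$, and (4) is then an equality. With unit weights it is the identity between mean dimension and the sum of total indices (Liu and Owen, 2006). Thus weak dependence costs one factor $e^\eta$, whatever the weights, the cell probabilities, and the number of regressors.

## 3. REGRESSION WITH MANY DISCRETE REGRESSORS: THE ESTIMATION PROBLEM

We use the product kernel of Ouyang et al. (2009),

$$
L(x,z,\lambda)=\prod_{s=1}^r\lambda_s^{\mathbf 1(x_s\ne z_s)},\qquad\lambda\in[0,1]^r. \tag{5}
$$

This kernel is positive semidefinite, so it can be used in a ridge regression (see, e.g., Kondor and Lafferty, 2002). Take the first $n_1=\lceil n/2\rceil$ observations, with outcome vector $\mathbf Y$, matrix $\mathbf L=[L(X_i,X_j,\lambda)]$, and vector $\mathbf l(x)=[L(X_i,x,\lambda)]$. Define

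$$
\tilde g_\lambda(x)=\mathbf l(x)'(\mathbf L+\sqrt n\,\mathbf I)^{-1}\mathbf Y, \tag{6}
$$

and let $\hat g_\lambda$ be $\tilde g_\lambda$ truncated to $[-1,1]$. Setting $\lambda_s=1$ removes regressor $s$.

Let $\Lambda_n$ consist of those $\lambda$ for which every $1-\lambda_s$ belongs to $\{0\}\cup\{2^{-j}:j\ge1,\ 2^j\le n\}$ and at most $\sqrt n$ components differ from one. Choose $\hat\lambda\in\Lambda_n$ to minimize

$$
CV(\lambda)=\sum_{i>n_1}[Y_i-\hat g_\lambda(X_i)]^2, \tag{7}
$$

and put $\hat g=\hat g_{\hat\lambda}$.¹ This estimator uses no knowledge of the design, the importances, or the set of relevant regressors.

Write $I(g)=(I_1(g),\dots,I_m(g))$ and $D=\log_2(1/\delta)\ge1$.

**THEOREM 3.1.** *Under Assumptions 1–3, for all $n\ge5$ and all $\ell>0$,*

$$
\mathrm E\|\hat g-g\|^2\le 2e^\eta R(I(g),\ell)+C\,\frac{e^{24D\ell}+\log(rn)}{\sqrt n},
$$

*where $C$ is an absolute constant.*

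The bound holds for each individual $g$. In the proof, $1-\lambda_s$ is taken to be of the order of the share $\theta_s$ in (1). Among the regressors that are retained, the optimal shares are proportional to the importances, up to the cap at one. This gives a quantitative form to the idea that less important regressors should be smoothed more.

For $b\in[0,\infty)^m$, let $\mathcal G(b)$ be the set of functions $g$ of $\bar X$ with $|g|\le1$ and $I_s(g)\le b_s$ for all $s$. Fix the distribution of $X$ and define

$$
M_n(b)=\inf_{\check g}\ \sup\ \mathrm E\|\check g-g\|^2.
$$

The supremum is over all models satisfying Assumption 1 with $g\in\mathcal G(b)$. The infimum is over all estimators, including those that know $b$, the design, and the relevant regressors.

**THEOREM 3.2.** *Let Assumption 3 hold, with $n\ge2$ and $\log m\le n$. There are constants $c,C>0$, depending only on $\delta$, such that for every $b$,*

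$$
M_n(b)\ge c\min\{1,R(b,C\log n)\}.
$$

*This remains true if the supremum is restricted to models with $u_i=0$.*

Theorem 3.2 does not use Assumption 2, and it does not rely on noise. The obstacle that it measures is the empty cells. Combining the two theorems gives the main result.

**COROLLARY 3.1.** *Let Assumptions 1–3 hold, with $n\ge5$ and $\log r\le n^{1/4}$. There are constants $c,C>0$, depending only on $\delta$ and $\eta$, such that for every $b$,*

$$
c\min\{1,R(b,C\log n)\}\le M_n(b)\le C\{R(b,c\log n)+n^{-1/4}\}, \tag{8}
$$

*and $\hat g$ attains the upper bound. Moreover, let $B>0$, $\gamma>1$, and $m\ge C_0\log n$, where $C_0$ is a sufficiently large constant depending on $\delta$ and $\eta$. Then, up to factors depending only on $\delta,\eta,B,\gamma$:*

*(a) if $b_s=B/m$ for all $s$, then $M_n(b)\asymp\min\{1,\log(m/\log n)/\log n\}$;*

*(b) if $b_s=Bs^{-\gamma}$, then $M_n(b)\asymp(\log n)^{-\gamma}$.*

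Appendix B contains the proofs of the theorems and the corollary in this section.

In case (a), consistent estimation is possible exactly when $\log m=o(\log n)$. A fixed accuracy therefore requires a sample size polynomial in $m$, although there are at least $2^m$ cells. In case (b) the rate does not depend on $m$ at all.

For general $b$, the two sides of (8) have the same order whenever $R(b,\ell)$ changes by a bounded factor as $\ell$ doubles and the remainder is negligible. For rapidly decreasing importances, such as geometric ones, (8) determines the necessary sample size only up to a power. We have not tried to optimize the remainder, which dominates when the number of cells is fixed.

### 3.1. The Local Constant Estimator

The estimator of Ouyang et al. (2009) is

$$
g^*_\lambda(x)=\frac{\sum_{i=1}^nY_iL(X_i,x,\lambda)}{\sum_{i=1}^nL(X_i,x,\lambda)},
$$

which we set to zero when the denominator vanishes. Let $R_0(b,k)$ be the sum of all but the $k$ largest $b_s$. It is the value of (1) at $\ell=k$ when each $\theta_s$ must be zero or one.

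**THEOREM 3.3.** *Let $\bar X$ be uniform on $\{0,1\}^m$ and independent of the other regressors, and let $k=\lceil800\log(2n)\rceil$. For every $b$ there is a $g\in\mathcal G(b)$ such that, under Assumption 1 and for every nonrandom $\lambda\in[0,1]^r$,*

$$
\mathrm E\|g^*_\lambda-g\|^2\ge\tfrac15\min\{1,R_0(b,k)\}.
$$

The theorem covers the $\lambda$ that minimizes the true risk, which is the target of cross-validation. We make no claim about data-dependent $\lambda$.

When $m\ge2k$, the lower bound is a positive constant in case (a) of Corollary 3.1. The local constant estimator then needs a sample size exponential in $m$. In case (b) the lower bound is of order $(\log n)^{1-\gamma}$, which misses the optimal rate by a factor of $\log n$.

### 3.2. Strongly Dependent Regressors

Assumption 2 cannot simply be dropped from Theorem 3.1. For $m\ge8$ there are at least $2^{m/8}$ binary words of length $m$ at mutual Hamming distance at least $m/8$ (Tsybakov, 2009, Lem. 2.9). Let $\bar X$ be one of them, chosen uniformly, with each digit then reversed independently with probability $1/64$. Assumption 3 holds with $\delta=1/64$. Give the words independent random signs, and let $g(x)$ be the sign of the word nearest to $x$, with ties broken by a fixed rule.

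By Hoeffding's inequality, $\bar X$ is farther than $m/32$ from its word with probability at most $e^{-m/2048}$. Hence, for $m>32$, every $I_s(g)$ is at most $e^{-m/2048}$. Yet a new point shares its nearest word with some sample point with probability at most $n(2^{-m/8}+2e^{-m/2048})$. Otherwise its sign is independent of the data. For large $m$ and $n\le e^{m/4096}$, every estimator therefore has average risk at least $1/2$, although all importances are exponentially small.

## NOTES

1. Criterion (7) is hold-out validation, not leave-one-out validation. An exhaustive search of $\Lambda_n$ is expensive, and our results concern sample size rather than computing time.

## APPENDIX A: Proof of Theorem 2.1—The Approximation Problem

**A.1. Preliminaries.** All functions in this appendix are functions of $\bar X$.

1. We write $\langle f,h\rangle=\mathrm E(fh)$, $f_S=\mathrm E(f|X_S)$, and $q(S)=\|f_S\|^2$. Unions such as $T\cup\{s,u\}$ are abbreviated to $Tsu$.

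2. For $t\in[0,1]^m$, $\mathrm E_t$ denotes expectation over a random set $S$ that contains each $s$ independently with probability $t_s$. The function $P(t)=\mathrm E_tq(S)$ is affine in each $t_s$. With $T=S\setminus\{s,u\}$,
$$
\partial_sP=\mathrm E_t[q(S\cup\{s\})-q(S\setminus\{s\})],\qquad \partial_s\partial_uP=\mathrm E_t[q(Tsu)-q(Ts)-q(Tu)+q(T)].
$$
At $t=(1,\dots,1)$ we have $P=\|f\|^2$ and $\partial_sP=I_s(f)$.

3. Let $t(\tau)$, $\tau\ge0$, solve
$$
\dot t_s=-\alpha_st_s,\qquad \alpha_s=a_s\exp\Big\{-\sum_{u\ne s}w_{su}(1-t_u)\Big\},\qquad t_s(0)=1. \tag{A.1}
$$
The solution exists for all $\tau\ge0$ and stays in $(0,1]^m$. With $\kappa=e^{-\eta}$ we have $\alpha_s\ge\kappa a_s$, so that $t_s(\tau)\le e^{-\kappa a_s\tau}$.

4. Put $F_f(\tau)=P(t(\tau))$. Then $F_f(0)=\|f\|^2$ and $F_f'(0)=-\sum_sa_sI_s(f)$. For each $\tau$, the map $f\mapsto F_f(\tau)^{1/2}$ is a seminorm.

The curve (A.1) erases regressors at random. It slows the erasure of each regressor as those correlated with it disappear, by just enough to offset the dependence.

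**A.2. Proofs.**

**Proof of Theorem 2.1.** Lemma A.2 below shows that if $f_S=0$ whenever $a(S)<K$, then

$$
F_f(\tau)\le e^{-\kappa K\tau}\|f\|^2. \tag{A.2}
$$

We apply this to $N$ independent copies of $\bar X$, regarded as one design with $Nm$ regressors and repeated weights. The coefficients $\rho_{su}$ are unchanged within a copy and vanish between copies. Hence Assumption 2 holds with the same $\eta$, and (A.1) is solved by $N$ copies of $t(\tau)$. For the product $G=g\otimes\dots\otimes g$ we thus have $F_G=F_g^N$.

Expand $G$ into the mutually orthogonal products $g^{(j_1)}\otimes\dots\otimes g^{(j_N)}$. Let $G^K$ be the sum of those with $K_{j_1}+\dots+K_{j_N}=K$. There are at most $(N+1)^{J+1}$ possible values of $K$.

Consider a set $S$ with $a(S)<K$, and let $S_i$ be its part in copy $i$. For each product in $G^K$ there is an $i$ with $a(S_i)<K_{j_i}$, and then $\mathrm E(g^{(j_i)}|X_{S_i})=0$. Therefore $(G^K)_S=0$, and (A.2) applies to $G^K$. By the triangle and Cauchy–Schwarz inequalities,

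$$
F_g(\tau)^N\le(N+1)^{J+1}\sum_Ke^{-\kappa K\tau}\|G^K\|^2=(N+1)^{J+1}\Big(\sum_je^{-\kappa K_j\tau}\|g^{(j)}\|^2\Big)^N.
$$

Taking $N$th roots and letting $N\to\infty$ gives $F_g(\tau)\le\sum_je^{-\kappa K_j\tau}\|g^{(j)}\|^2$. The two sides agree at $\tau=0$, and comparing their derivatives there proves (4). The last assertion follows because $\|g-f\|^2=\sum_{j:K_j\ge K}\|g^{(j)}\|^2$. ■

**LEMMA A.1.** *For $s\ne u$ and $T=S\setminus\{s,u\}$, put $d_s=f_{Ts}-f_T$ and $d_u=f_{Tu}-f_T$. Then, for all $t\in[0,1]^m$,*

$$
2\,\mathrm E_t\langle d_s,d_u\rangle\le w_{su}(\partial_sP+\partial_uP).
$$

**Proof.** Fix $T$. Write $\rho=\rho_{su}$, $A=\|d_s\|^2+\|d_u\|^2$, and $V=\|f_{Tsu}-f_T\|^2$. Given $X_T$, the variables $d_s$ and $d_u$ are centered functions of $X_s$ and $X_u$, respectively. Hence

$$
2\langle d_s,d_u\rangle\le\rho A. \tag{A.3}
$$

It follows that $A=\langle f_{Tsu}-f_T,d_s+d_u\rangle\le\{V(1+\rho)A\}^{1/2}$, so $V\ge A/(1+\rho)$.

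The contribution of $T$ to $\partial_sP$ is $t_u(V-\|d_u\|^2)+(1-t_u)\|d_s\|^2$, and symmetrically for $\partial_uP$. The two contributions add up to

$$
A+(t_s+t_u)(V-A)\ge A-\frac{2\rho A}{1+\rho}=\frac{1-\rho}{1+\rho}A.
$$

Multiply by $w_{su}$, use (A.3), and average over $T$. ■

**LEMMA A.2.** *For $f\ne0$, the function $\log F_f$ is convex on $[0,\infty)$. If $f_S=0$ whenever $a(S)<K$, then (A.2) holds.*

**Proof.** The function $F=F_f$ is positive, because the full set has positive probability. Define

$$
H(S)=\sum_{s\in S}\alpha_s(f_S-f_{S\setminus\{s\}}).
$$

Then $\mathrm E_t\langle f_S,H(S)\rangle=\sum_s\alpha_st_s\partial_sP=-F'$, and so $(F')^2\le F\,\mathrm E_t\|H(S)\|^2$. It suffices to prove that $F''\ge\mathrm E_t\|H(S)\|^2$.

Since $\langle f_{Ts},f_{Tu}\rangle=q(T)+\langle d_s,d_u\rangle$, we have

$$
\langle f_{Tsu}-f_{Tu},f_{Tsu}-f_{Ts}\rangle=q(Tsu)-q(Ts)-q(Tu)+q(T)+\langle d_s,d_u\rangle.
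$$

Expanding the square therefore gives, with sums over ordered pairs,

$$
\mathrm E_t\|H(S)\|^2=\sum_s\alpha_s^2t_s\partial_sP+\sum_{s\ne u}\alpha_s\alpha_ut_st_u\big\{\partial_s\partial_uP+\mathrm E_t\langle d_s,d_u\rangle\big\}.
$$

By (A.1), $\dot\alpha_s=-\alpha_s\sum_{u\ne s}w_{su}\alpha_ut_u$. Differentiating $F'$ then gives

$$
F''=\sum_s\alpha_s^2t_s\partial_sP+\sum_{s\ne u}\alpha_s\alpha_ut_st_u\big\{\partial_s\partial_uP+w_{su}\partial_sP\big\}.
$$

Subtracting, and using $w_{su}=w_{us}$, we obtain

$$
F''-\mathrm E_t\|H(S)\|^2=\sum_{s\ne u}\alpha_s\alpha_ut_st_u\Big\{\frac{w_{su}}2(\partial_sP+\partial_uP)-\mathrm E_t\langle d_s,d_u\rangle\Big\}.
$$

This is nonnegative by Lemma A.1, which proves convexity.

Now suppose that $f_S=0$ whenever $a(S)<K$. Then

$$
F(\tau)\le\|f\|^2\sum_{a(S)\ge K}\ \prod_{s\in S}t_s(\tau)\le2^me^{-\kappa K\tau}\|f\|^2.
$$

By convexity, for every $N\ge1$,

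$$
F(\tau)\le F(0)^{1-1/N}F(N\tau)^{1/N}\le2^{m/N}e^{-\kappa K\tau}\|f\|^2.
$$

Letting $N\to\infty$ gives (A.2). ■

The last lemma verifies the examples mentioned after Assumption 3.

**LEMMA A.3.** *Let Assumption 3 hold.*

*(a) We have $\rho_{su}\le1-2\delta$, and hence $w_{su}\le\rho_{su}/\delta$. In particular, independent groups of size at most $k$ satisfy Assumption 2 with $\eta=k/\delta$.*

*(b) If $X_1,\dots,X_m$ is a Markov chain, then $\rho_{su}\le(1-2\delta)^{|s-u|}$.*

*(c) Let $\mathbf C$ be a symmetric nonnegative matrix with zero diagonal and row sums at most $\alpha<1$. Suppose that changing $x_u$ alone moves the law of $X_s$ given $\bar X_{-s}$ by at most $C_{su}$ in total variation. Then $\sum_{u\neq s}\rho_{su}\le\alpha/(1-\alpha)$.*

**Proof.** Condition on $X_T=x_T$. Let $\pi(s|u)$ be the largest total variation distance between the laws of $X_s$ given two values of $X_u$. The squared maximal correlation is an eigenvalue of $f\mapsto\mathrm E[\mathrm E(f(X_s)|X_u)|X_s]$ with a nonconstant eigenfunction. This map multiplies oscillation by at most $\pi(s|u)\pi(u|s)$, so that product bounds the squared maximal correlation.

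For (a), every conditional law of $X_s$ puts mass at least $\delta$ on each of two values, so $\pi(s|u)\le1-2\delta$.

For (b), the conditioned sequence is still Markov in both directions, and each step contracts total variation by a factor of at most $1-2\delta$.

For (c), we use Dobrushin's comparison theorem (Föllmer, 1982). It states that if one law has interdependence matrix bounded by $\mathbf C$, and its full conditional at each site $v$ is within $e_v$ of that of a second law, then the two marginals at $s$ are within $\sum_v\sum_{k\ge0}(\mathbf C^k)_{sv}e_v$. Apply it to the laws of the unconditioned regressors given two values of $X_u$, with $e_v=C_{vu}$. This gives $\pi(s|u)\le\sum_{k\ge1}(\mathbf C^k)_{su}$. The bound is symmetric, and its sum over $u$ is at most $\alpha/(1-\alpha)$. ■

## APPENDIX B: Proofs of Theorems 3.1–3.3—The Estimation Problem

**Proof of Theorem 3.1.** The risk is at most four, so we may assume $e^{24D\ell}\le\sqrt n$. Let $\theta$ attain the minimum in $R(I(g),\ell)$, and define

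$$
a_s=\min\{\ell,\log(1/\theta_s)\},\qquad\mathcal S=\{S:a(S)<\ell\}.
$$

Let $f$ be the projection of $g$ on the span of the functions of $X_S$, $S\in\mathcal S$. By Theorem 2.1,

$$
\|g-f\|^2\le e^\eta R(I(g),\ell). \tag{B.1}
$$

Lemma B.1 provides a $\lambda\in\Lambda_n$ with $\|f\|_\lambda^2\le e^{24D\ell}$, where $\|\cdot\|_\lambda$ is the norm of the reproducing kernel Hilbert space of $L(\cdot,\cdot,\lambda)$. Since $f$ is a projection of $g$, we also have $\mathrm E(Y-f(X))^2\le\mathrm EY^2\le1$. Truncation does not increase the error, so Lemma B.2 gives

$$
\mathrm E\|\hat g_\lambda-g\|^2\le\|g-f\|^2+(3+8e^{24D\ell})/\sqrt n. \tag{B.2}
$$

We now use the hold-out inequality of Györfi, Kohler, Krzyżak, and Walk (2002, Thm. 7.1). When the outcome and the candidate estimates are bounded by one, it gives, for an absolute constant $C$,

$$
\mathrm E\|\hat g-g\|^2\le2\,\mathrm E\min_{\lambda\in\Lambda_n}\|\hat g_\lambda-g\|^2+C\,\frac{1+\log|\Lambda_n|}{n-n_1}.
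$$

Here $|\Lambda_n|\le(1+r\log_2n)^{\sqrt n}\le(rn)^{\sqrt n}$. Together with (B.1) and (B.2), this proves the theorem. ■

**Proof of Theorem 3.2.** Set

$$
\omega=\delta/64,\qquad N=\lceil2n/\omega^2\rceil,\qquad\ell=(16/\delta)\log N,\qquad\varepsilon=\min\{1,R(b,\ell)\}.
$$

We have $1\le\ell\le C\log n$, and $R(b,\cdot)$ is nonincreasing. It therefore suffices to prove $M_n(b)\ge c\varepsilon$, and we may assume $\varepsilon>0$.

*Step 1: Shares.* Put $\theta_s=\min\{1,b_s/\varepsilon\}$. We claim that

$$
\sum_s\theta_s\min\{1,\log(e/\theta_s)/\ell\}\ge1, \tag{B.3}
$$

where terms with $\theta_s=0$ are zero. Suppose not. Each minimum is at least $1/\ell$, so $\sum_s\theta_s<\ell$, and $\theta$ is feasible in (1). Regressors with $\theta_s=1$ cost nothing in (1), and the others have $b_s=\varepsilon\theta_s$. Hence $R(b,\ell)<\varepsilon$, a contradiction.

*Step 2: A prior.* Let $\xi_s(x)=1$ if $x_s=0$, and $\xi_s(x)=-1$ otherwise. Define the unit vectors

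$$
\phi_s(x)=\big(\sqrt{1-\theta_s/2},\ \sqrt{\theta_s/2}\,\xi_s(x)\big)',\qquad\Phi(x)=\phi_1(x)\otimes\dots\otimes\phi_m(x).
$$

The matrix $\Gamma=\mathrm E\,\Phi(X)\Phi(X)'$ has trace one. By Lemma B.3, its $N$ largest eigenvalues sum to at most $1-\omega$.

Let $\tilde\Phi(x)$ be the projection of $\Phi(x)$ on the span of the remaining eigenvectors. Their eigenvalues are at most $1/N$. Thus, with $\preceq$ denoting the semidefinite order,

$$
|\tilde\Phi|\le1,\qquad\mathrm E|\tilde\Phi|^2\ge\omega,\qquad\mathrm E\tilde\Phi\tilde\Phi'\preceq\mathbf I/N.
$$

Put $\Psi=\tilde\Phi\otimes\tilde\Phi$. Since $\tilde\Phi\tilde\Phi'\preceq\mathbf I$, it follows that

$$
|\Psi|\le1,\qquad\mathrm E|\Psi|^2\ge\omega^2,\qquad\mathrm E\Psi\Psi'\preceq\mathbf I/N. \tag{B.4}
$$

Let $\zeta$ be a standard normal vector independent of the regressors, and set

$$
Z(x)=\zeta'\Psi(x),\qquad g(x)=\sigma\sin Z(x),\qquad\sigma^2=\varepsilon/16.
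$$

*Step 3: The prior is concentrated on $\mathcal G(b)$.* Let $X^s$ be obtained from $\bar X$ by redrawing component $s$ from its law given $\bar X_{-s}$. Then $X^s$ has the same law as $\bar X$, and

$$
I_s(g)=\tfrac12\mathrm E[\{g(\bar X)-g(X^s)\}^2\,|\,\zeta]\le\tfrac12\sigma^2\zeta'\Sigma_s\zeta,
$$

where $\Sigma_s$ is the second moment matrix of $\Psi(\bar X)-\Psi(X^s)$.

Put $\Delta=\tilde\Phi(\bar X)-\tilde\Phi(X^s)$, so that $|\Delta|^2\le2\theta_s$. We have

$$
\Psi(\bar X)-\Psi(X^s)=\Delta\otimes\tilde\Phi(\bar X)+\tilde\Phi(X^s)\otimes\Delta.
$$

It follows that $\mathrm{tr}\,\Sigma_s\le8\theta_s$ and $\Sigma_s\preceq(8\theta_s/N)\mathbf I$.

If $\theta_s=0$, then $I_s(g)=0$. Otherwise take $h=N/(32\theta_s)$. The eigenvalues of $2h\Sigma_s$ are at most $1/2$, so

$$
\mathrm E\exp(h\zeta'\Sigma_s\zeta)=\det(\mathbf I-2h\Sigma_s)^{-1/2}\le\exp(2h\,\mathrm{tr}\,\Sigma_s)\le e^{N/2}.
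$$

Hence $\Pr(\zeta'\Sigma_s\zeta>32\theta_s)\le e^{-N/2}$. Outside that event, $I_s(g)\le\varepsilon\theta_s\le b_s$. Using $\log m\le n$, $e^{-z}\le6/z^3$, and $\omega\le1/128$, we get

$$
\Pr(g\notin\mathcal G(b))\le me^{-N/2}\le\exp\{-1/(2\omega^2)\}\le48\omega^6\le\omega^4/256. \tag{B.5}
$$

*Step 4: The Bayes risk.* Let $Y_i=g(X_i)$, and reveal the values $Z(X_i)$ to the statistician. As in Micchelli and Wahba (1981), we bound the posterior variance through eigenvalues.

Let $\Pi$ be the projection on the span of $\Psi(X_1),\dots,\Psi(X_n)$, which has rank at most $n$. Given the revealed data, $Z(x)$ is normal with variance $v(x)=|\Psi(x)|^2-|\Pi\Psi(x)|^2\in[0,1]$. By (B.4), the average of $v$ over the design is at least $\omega^2-n/N\ge\omega^2/2$.

For $W\sim N(\mu,v)$ with $v\le1$,

$$
\mathrm{var}(\sin W)=\tfrac12(1-e^{-v})(1+e^{-v}\cos2\mu)\ge\tfrac12(1-e^{-v})^2\ge v^2/8.
$$

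By Jensen's inequality, every estimator therefore has Bayes risk at least $\sigma^2\omega^4/32$.

Truncating an estimator to $[-\sigma,\sigma]$ does not increase its loss under the prior, and it bounds that loss by $4\sigma^2$. By (B.5), the functions outside $\mathcal G(b)$ then contribute at most $\sigma^2\omega^4/64$ to the Bayes risk. Thus $M_n(b)\ge\sigma^2\omega^4/64=\omega^4\varepsilon/1024$. ■

**Proof of Corollary 3.1.** For (8), apply Theorem 3.2, and apply Theorem 3.1 with $\ell=(\log n)/(96D)$, noting that $R(b,\ell)$ is nondecreasing in each $b_s$. It remains to evaluate (1).

In case (a), let $m>2\ell$. The choice $\theta_s=\ell/m$ is feasible. Conversely, any feasible $\theta$ has $\theta_s\le2\ell/m$ for at least half of the regressors. Hence

$$
\frac B2\min\Big\{1,\frac{\log(m/2\ell)}\ell\Big\}\le R(b,\ell)\le B\min\Big\{1,\frac{\log(m/\ell)}\ell\Big\}.
$$

In case (b), put $j=\ell(\gamma-1)/\gamma$ and $\theta_s=\min\{1,(j/s)^\gamma\}$. This is feasible, by comparison with an integral. For $j\ge1$ it gives

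$$
R(b,\ell)\le\frac{B\gamma}\ell\sum_{s>j}s^{-\gamma}\log(s/j)=O(\ell^{-\gamma}).
$$

For $j<1$ the same order follows from $R(b,\ell)\le\sum_sb_s$. Conversely, let $1\le\ell\le m/4$. Any feasible $\theta$ has $\theta_s\le1/2$ for at least $\ell$ indices $s\le4\ell$, so $R(b,\ell)\ge B(4\ell)^{-\gamma}\log2$.

Substituting these bounds in (8) proves (a) and (b). ■

**Proof of Theorem 3.3.** Let $\varepsilon=\min\{1,R_0(b,k)\}$, which we may assume positive. Then $\sum_s\min\{b_s/\varepsilon,1/k\}\ge1$. Indeed, either the $k$ largest terms all equal $1/k$, or all the other terms equal $b_s/\varepsilon$.

We can therefore choose $\beta_s$ with $\sum_s\beta_s^2=1$ and $\beta_s^2\le\min\{b_s/\varepsilon,1/k\}$. Put

$$
g(x)=\sqrt\varepsilon\,\sin\Big(\sum_s\beta_s\xi_s(x)\Big),
$$

with $\xi_s$ as in the proof of Theorem 3.2. Then $I_s(g)\le\varepsilon\beta_s^2\le b_s$. The numbers $y_s=-\log\cos(2\beta_s)$ lie in $[2\beta_s^2,4\beta_s^2]$. Hence

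$$
\|g\|^2=\tfrac\varepsilon2\big(1-e^{-\sum_sy_s}\big)\ge0.43\,\varepsilon,\qquad\sum_sy_s^2\le16/k.
$$

Let $X$ be a new draw, and let $A_i$ be the set of relevant components in which $X_i$ agrees with $X$. These sets are independent and uniformly distributed, and $\bar X$ is independent of them. The weights of $g^*_\lambda(X)$ depend only on these sets and on the irrelevant regressors. They are nonnegative and sum to at most one.

The identity $\sin(U+W)\sin(U-W)=\frac12(\cos2W-\cos2U)$ gives

$$
\big|\mathrm E[g(X)g(X_i)\,|\,A_1,\dots,A_n]\big|=\frac\varepsilon2\Big|e^{-\sum_{s\notin A_i}y_s}-e^{-\sum_{s\in A_i}y_s}\Big|\le\frac\varepsilon2\Big|\sum_{s\in A_i}y_s-\sum_{s\notin A_i}y_s\Big|.
$$

The last expression in absolute values is a sum of the $y_s$ with independent random signs. The expected maximum over $i$ of its absolute value is at most $\{32\log(2n)/k\}^{1/2}\le1/5$. Therefore $\mathrm E[g^*_\lambda(X)g(X)]\le\varepsilon/10$, and

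$$
\mathrm E\|g^*_\lambda-g\|^2\ge\|g\|^2-2\,\mathrm E[g^*_\lambda(X)g(X)]\ge\varepsilon/5.
$$
■

We finish with the three lemmas used above.

**LEMMA B.1.** *In the setting of the proof of Theorem 3.1, there is a $\lambda\in\Lambda_n$ with $\|f\|_\lambda^2\le e^{24D\ell}$.*

**Proof.** Put $Q=e^{2\ell}$. Every $S\in\mathcal S$ has $\prod_{s\in S}\theta_s>e^{-\ell}$, so

$$
|\mathcal S|\le e^\ell\prod_s(1+\theta_s)\le Q.
$$

The family $\mathcal S$ is closed under taking subsets. Hence $2^{|S|}\le Q$ and $\delta^{-|S|}\le Q^D$ for all $S\in\mathcal S$. Also, the set $A=\{s:\theta_s>e^{-\ell}\}$ has at most $Q\le\sqrt n$ elements.

For $s\in A$, let $\theta_s'$ be the power of two in $(\theta_s/4,\theta_s/2]$. For all other regressors let $\theta_s'=0$. Put $\lambda_s=1-\theta_s'$. Since $4e^\ell\le4n^{1/48}\le n$, we have $\lambda\in\Lambda_n$. Expanding (5) gives

$$
L(x,z,\lambda)=\sum_{S\subset A}\pi(S)\mathbf 1(x_S=z_S),\qquad\pi(S)=\prod_{s\in S}\theta'_s\prod_{s\in A\setminus S}(1-\theta_s'). \tag{B.6}
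$$

For $S\in\mathcal S$ we have $\pi(S)\ge4^{-|S|}e^{-\ell}\exp(-2\sum_s\theta_s')\ge Q^{-3}$.

For any two points $x$ and $z$, inclusion–exclusion gives

$$
f(z)=\sum_{S\in\mathcal S}\ \sum_{U\subset S}(-1)^{|S\setminus U|}f(z_U,x_{-U}). \tag{B.7}
$$

Sets $S\notin\mathcal S$ do not appear, because $f$ is a sum of functions each of which omits some member of such an $S$.

By Assumption 3, $\Pr(X_U=z_U|\bar X_{-U})\ge\delta^{|U|}$. Therefore $\mathrm Ef(z_U,\bar X_{-U})^2\le\delta^{-|U|}\|f\|^2\le Q^D$. Setting $x=\bar X$ in (B.7) and taking norms gives $\max|f|\le Q^{2+D/2}$.

Next set $x=0$ in (B.7). This writes $f$ as a sum, over $S\in\mathcal S$, of functions $f^S(z_S)$ bounded by $Q\max|f|$. Each is defined on at most $Q^D$ cells. By (B.6),

$$
\|f\|_\lambda^2\le\sum_{S\in\mathcal S}\pi(S)^{-1}\sum_{z_S}f^S(z_S)^2\le Q\cdot Q^3\cdot Q^D\cdot Q^{6+D}\le Q^{12D}.
$$
■

The next lemma is a standard leave-one-out bound; see Zhang (2003).

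**LEMMA B.2.** *If $\mathrm E(Y-f(X))^2\le1$, then*

$$
\mathrm E\|\tilde g_\lambda-g\|^2\le\|f-g\|^2+(3+8\|f\|_\lambda^2)/\sqrt n.
$$

**Proof.** Put $\nu=\sqrt n$. Consider the ridge regression with penalty $\nu$ on $n_1+1$ independent observations, with kernel matrix $\mathbf L$ and residuals $e_i$. Its $i$th leave-one-out residual is $e_i/[\nu(\mathbf L+\nu\mathbf I)^{-1}]_{ii}$. Because $L_{ii}=1$, the denominator is at least $\nu/(1+\nu)$.

The fit minimizes the penalized sum of squares, so $\sum_ie_i^2\le\sum_i(Y_i-f(X_i))^2+\nu\|f\|_\lambda^2$. By exchangeability,

$$
\mathrm E(Y-\tilde g_\lambda(X))^2\le(1+1/\nu)^2\Big\{\mathrm E(Y-f(X))^2+\frac{\nu\|f\|_\lambda^2}{n_1+1}\Big\}.
$$

Subtract $\mathrm E(Y-g(X))^2$, and use $(1+1/\nu)^2\le1+3/\nu\le4$ and $n_1+1\ge n/2$. ■

**LEMMA B.3.** *In the setting of the proof of Theorem 3.2, the $N$ largest eigenvalues of $\Gamma$ sum to at most $1-\delta/64$.*

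**Proof.** Put $p=1+1/\ell\le2$. Let $\Gamma_s$ be the second moment matrix of $\Phi_s=\phi_1\otimes\dots\otimes\phi_s$, with $\Phi_0=\Gamma_0=1$. For a value $x$ of the first $s-1$ regressors, let $\tau_s(x)=\mathrm E(\phi_s\phi_s'|x)$. We first show that

$$
\mathrm{tr}\,\Gamma_s^p\le\mathrm{tr}\,\Gamma_{s-1}^p\cdot\max_x\mathrm{tr}\,\tau_s(x)^p. \tag{B.8}
$$

The argument is that of King (2003). It uses the inequality $\mathrm{tr}(\mathbf A^{1/2}\mathbf B\mathbf A^{1/2})^p\le\mathrm{tr}(\mathbf A^p\mathbf B^p)$, valid for positive semidefinite matrices and $p\ge1$ (Lieb and Thirring, 1976).

Let $\mathbf U$ have columns $\Pr(x)^{1/2}\Phi_{s-1}(x)$, let $\mathbf G=\mathbf U'\mathbf U$, and let $\mathbf B$ be block diagonal with blocks $\tau_s(x)$. Then $\Gamma_{s-1}=\mathbf U\mathbf U'$ and $\Gamma_s=(\mathbf U\otimes\mathbf I)\mathbf B(\mathbf U\otimes\mathbf I)'$. The latter has the same nonzero eigenvalues as $(\mathbf G\otimes\mathbf I)^{1/2}\mathbf B(\mathbf G\otimes\mathbf I)^{1/2}$. Hence

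$$
\mathrm{tr}\,\Gamma_s^p\le\sum_x(\mathbf G^p)_{xx}\,\mathrm{tr}\,\tau_s(x)^p,
$$

which gives (B.8).

The $2\times2$ matrix $\tau_s(x)$ has trace one and a diagonal entry equal to $\theta_s/2$. By Assumption 3, its determinant is

$$
(\theta_s/2)(1-\theta_s/2)\,\mathrm{var}(\xi_s|x)\ge\delta\theta_s/2.
$$

Its smaller eigenvalue $y$ therefore lies in $[\delta\theta_s/2,\theta_s/2]$. We have $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$, and $\log(2/\theta_s)\ge\frac12\log(e/\theta_s)$. It follows that

$$
\mathrm{tr}\,\tau_s(x)^p\le1-y(1-y^{1/\ell})\le1-\frac\delta8\,\theta_s\min\{1,\log(e/\theta_s)/\ell\}.
$$

Combining this with (B.8) and (B.3) gives $\mathrm{tr}\,\Gamma^p\le e^{-\delta/8}$. Recall that $(\log N)/\ell=\delta/16$. By Hölder's inequality, the $N$ largest eigenvalues sum to at most

$$
N^{1-1/p}(\mathrm{tr}\,\Gamma^p)^{1/p}\le\exp\Big\{\frac1p\Big(\frac{\log N}\ell-\frac\delta8\Big)\Big\}\le e^{-\delta/32}\le1-\frac\delta{64}.
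$$
■
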